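# Strict local minimizers as limits of a Monte Carlo sampling and penalty method for a class of stochastic mathematical programs with equilibrium constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we ask which points can be limits, rather than accumulation points, of the sampling and penalty method of Lin et al. (Math Meth Oper Res 67:423–441, 2008). We assume the MPEC-LICQ and a full-rank condition on the noise; the latter can always be enforced without changing the problem. Let the penalty parameter grow faster than $(k/\log\log k)^{3/4}$, where $k$ is the sample size. For problems with a quadratic, possibly nonconvex, objective and affine constraint functions, we show that, with probability one, the feasible limits of second-order stationary points are exactly the strict local minimizers. No strict complementarity or asymptotic nondegeneracy is needed. For general smooth problems, a feasible limit is a strict local minimizer if the convergence is of order $O(k^{-1/4})$. The growth threshold is sharp, and with Halton points in place of random samples the conclusion fails for every admissible choice of parameters. As an application, we give conditions under which a warm-started version of the method converges to a strict local minimizer.

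**Keywords** Stochastic mathematical program with equilibrium constraints · Monte Carlo/quasi-Monte Carlo methods · Penalization · Second-order conditions · Law of the iterated logarithm

**Mathematics Subject Classification** 90C33 · 90C15 · 90C30 · 60F15

## 1 Introduction

The aim of this paper is to determine the possible limits of a numerical method for the stochastic mathematical program with equilibrium constraints (SMPEC)

$$\begin{aligned}\min\ &\mathbb E[f(x,y,\omega)]\\ \text{s.t.}\ &g(x,y)\le0,\ h(x,y)=0,\\ &0\le y\perp\mathbb E[F(x,y,\omega)]\ge0,\end{aligned}\tag{1.1}$$

where $x\in\Re^n$, $y\in\Re^m$ and $\omega$ is a random variable. This model is due to Birbil et al. (2006). Lin et al. (2008) replaced the expectations by averages over $k$ samples and penalized a smoothed Fischer–Burmeister residual with a weight $\rho_k$. Under the MPEC-LICQ, they proved that feasible accumulation points of stationary points are C-stationary. For B-stationarity they also required second-order conditions and the asymptotic weak nondegeneracy of Fukushima and Pang (1999).

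An additional hypothesis of this kind, or upper-level strict complementarity, is standard for smoothing, relaxation and penalty methods (Scholtes 2001, Hu and Ralph 2004, Lin and Ohtsuka 2025). See Wang and Biegler (2026) for a recent discussion, and Meng and Xu (2006), Liu et al. (2011) and Zhang et al. (2012) for other sampling methods for (1.1). Methods with explicit branch selection can reach B-stationary points without such a hypothesis (Nurkanović and Leyffer 2025, Hu et al. 2026). However, B-stationarity is a first-order property and does not imply local optimality.

The analysis of Lin et al. (2008) passes to a subsequence and uses only the smallness of the sampling error. We ask what can be said when the *whole* sequence converges. Such a sequence must survive every fluctuation of the sample averages, and this turns out to be very restrictive. Assume the MPEC-LICQ and a full-rank condition on the noise, and let $\rho_k$ grow faster than $(k/\log\log k)^{3/4}$. We prove that the following hold with probability one.

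- For quadratic problems, a feasible point is a limit of second-order stationary points of the subproblems if and only if it is a strict local minimizer of (1.1).
- For general smooth problems, a feasible point is such a limit with error $O(k^{-1/4})$ if and only if it satisfies the second-order sufficient condition.

If $\rho_k=O((k/\log\log k)^{3/4})$, local minimizers of the subproblems may instead converge almost surely to a point that is not even B-stationary. Thus $k^{3/4}$, which happens to be the choice in the Monte Carlo experiment of Lin et al. (2008), is the smallest power of $k$ for which our conclusion holds. With Halton points, the same example fails however fast $\rho_k$ grows.

That noise can prevent convergence to unstable points is a familiar idea in stochastic approximation (Pemantle 1990). Here the mechanism is different: near a bad point, the subproblem infinitely often has no second-order stationary point at all. Our argument is also related to tilt stability (Poliquin and Rockafellar 1998) and to the stability of local solutions of quadratic programs (Phu and Yen 2001). It does not, however, presuppose a local minimizer or any uniqueness of the perturbed solutions. To our knowledge, the characterization and the threshold are new.

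We write $z=(x,y)$, $\bar f(z):=\mathbb E[f(z,\omega)]$, $G(z):=y$ and $H(z):=\mathbb E[F(z,\omega)]$. The feasible set of (1.1) is $\mathcal F$, and $\mathcal X:=\{z:g(z)\le0,\ h(z)=0\}$. Derivatives are taken with respect to $z$, the gradients of a vector function $c$ form the columns of $\nabla c$, and $e^j$ is the $j$th unit vector.

## 2 Preliminaries

Throughout, $f(\cdot,\omega)$, $F(\cdot,\omega)$, $g$ and $h$ are twice differentiable, and on each bounded set their second derivatives are Lipschitz continuous with an integrable constant. At each $z$, the values and the first and second derivatives of $f$ and $F$ are square integrable. We call (1.1) *quadratic* if $f(\cdot,\omega)$ is a polynomial of degree at most two and $F(\cdot,\omega)$, $g$, $h$ are affine.

Let $z^*\in\mathcal F$. Let $c=(c_j)_{j\in J}$ list those of the functions $-g_i$, $-h_i$, $G_i$, $H_i$ that vanish at $z^*$. If both $G_i$ and $H_i$ vanish, their two indices in $J$ form a *pair*. An index is *unilateral* if it comes from $g$ or belongs to a pair.

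**Definition 2.1** The *MPEC-LICQ* holds at $z^*$ if the vectors $\nabla c_j(z^*)$, $j\in J$, are linearly independent.

**Definition 2.2** (Scheel and Scholtes 2000) Let the MPEC-LICQ hold at $z^*$. The point is *weakly stationary* if $\nabla\bar f(z^*)=\nabla c(z^*)\lambda^*$ with $\lambda_j^*\ge0$ for the indices coming from $g$. It is *B-stationary* if, moreover, $\lambda^*_j\ge0$ for every unilateral $j$.

At a weakly stationary point, let $J_0$ be the set of unilateral indices with $\lambda_j^*=0$, and put

$$W:=\nabla^2\bar f(z^*)-\sum_{j\in J}\lambda_j^*\nabla^2c_j(z^*).$$

A set $T\subseteq J_0$ is a *face* if it contains at most one member of each pair. For a face $T$, define

$$V(T):=\{v:\nabla c_j(z^*)^\top v=0,\ j\in J\setminus T\},\qquad \mathcal C(T):=\{v\in V(T):\nabla c_j(z^*)^\top v\ge0,\ j\in T\}.$$

Let $U(T)$ consist of the unilateral indices $j$ such that neither $j$ nor its partner, if it has one, lies in $T$. Let $\mathcal C$ be the union of all the cones $\mathcal C(T)$.

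**Definition 2.3** The *second-order sufficient condition* (SOSC) holds at $z^*$ if $z^*$ is B-stationary and $v^\top Wv>0$ for all $v\in\mathcal C\setminus\{0\}$.

This is the usual sufficient condition on each of the finitely many smooth branches of $\mathcal F$ through $z^*$. It therefore implies that $z^*$ is a strict local minimizer.

**Remark 2.1** For quadratic problems the converse holds under the MPEC-LICQ. Indeed, a local minimizer is B-stationary (Scheel and Scholtes 2000). For $v\in\mathcal C$ and small $t>0$, the point $z^*+tv$ is feasible and has objective value $\bar f(z^*)+\frac12t^2v^\top Wv$.

**Definition 2.4** The noise has *full rank* at $z^*$ if there is no $v\ne0$ for which $v^\top\nabla f(z^*,\omega)$ is almost surely equal to an affine function of $(F(z^*,\omega),\nabla F(z^*,\omega))$.

This can be enforced at every point. Add to $f$ a term $z^\top\omega'$, where $\omega'$ is independent of $\omega$ and has mean zero and a nonsingular covariance matrix. Problem (1.1) is unchanged.

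## 3 Monte Carlo sampling and penalty method

Let $\omega_1,\omega_2,\ldots$ be independent copies of $\omega$, and let $f_k$ and $H_k$ be the averages of $f(\cdot,\omega_\ell)$ and $F(\cdot,\omega_\ell)$ over $\ell\le k$. Put $\phi_\epsilon(a,b):=a+b-\sqrt{a^2+b^2+\epsilon^2}$. The subproblem of Lin et al. (2008) is

$$\min_{z\in\mathcal X}\ \theta_k(z):=f_k(z)+\rho_k\sum_{i=1}^m\phi_{\epsilon_k}\big(G_i(z),H_{k,i}(z)\big)^2.\tag{3.1}$$

We always impose their condition on the positive parameters $\rho_k$ and $\epsilon_k$:

$$\rho_k\to\infty,\qquad \limsup_{k\to\infty}\rho_k\epsilon_k<\infty.\tag{3.2}$$

The sample size $k$ runs through a fixed infinite set $\mathcal K$ in which the ratios of consecutive elements are bounded. Examples are all large integers and all powers of ten. We use the three scales

$$\tau_k:=\rho_k^{-1},\qquad\sigma_k:=\rho_k^{-2/3},\qquad\eta_k:=\sqrt{2\log\log k/k}.$$

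For $z\in\mathcal X$, put

$$\chi_k(z):=\min\big\{\|\nabla\theta_k(z)+\nabla g(z)\alpha+\nabla h(z)\beta\|:\ \alpha\ge0,\ \alpha^\top g(z)=0\big\}.$$

**Definition 3.1** A point $z\in\mathcal X$ is *second-order stationary* for (3.1) if $\chi_k(z)=0$, attained at some $(\alpha,\beta)$ such that

$$d^\top\nabla^2(\theta_k+\alpha^\top g+\beta^\top h)(z)\,d\ge0\tag{3.3}$$

for every $d$ orthogonal to the gradients of all constraints of $\mathcal X$ active at $z$.

This is the weak second-order necessary condition. It holds at every local minimizer at which the active gradients are linearly independent.

By the strong law of large numbers, with probability one the second derivatives of $f_k$ and $H_k$ are equi-Lipschitz on bounded sets, and $f_k\to\bar f$, $H_k\to H$ uniformly there, together with their first and second derivatives. We work on this event in Sects. 4 and 7. In particular, if $z^k\in\mathcal X$ and $\theta_k(z^k)$ is bounded above, then every accumulation point of $\{z^k\}$ lies in $\mathcal F$.

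## 4 Convergence analysis

In this section, $z^*\in\mathcal F$ satisfies the MPEC-LICQ. We first show that second-order stationary points near $z^*$ are B-stationary for the sampled problem up to an error $O(\sigma_k)$. When the SOSC fails, we then find a linear perturbation of the objective that is incompatible with such points. The sampling error produces this perturbation infinitely often, with size of order $\eta_k$.

### 4.1 Stationary points of the subproblems

Let $z^k\in\mathcal X$ converge to $z^*$ along a subsequence of $\mathcal K$. Suppressing $k$, let $a_i\le b_i$ be the numbers $G_i(z^k)$ and $H_{k,i}(z^k)$ in increasing order. Let $\nabla a_i$ and $\nabla b_i$ be the gradients of the corresponding functions at $z^k$. Put

$$r_i:=\sqrt{a_i^2+b_i^2+\epsilon_k^2},\qquad\mu_i:=-2\rho_k\phi_{\epsilon_k}(a_i,b_i),\qquad n_i:=\Big(1-\frac{a_i}{r_i}\Big)\nabla a_i+\Big(1-\frac{b_i}{r_i}\Big)\nabla b_i.$$

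Then $\nabla\theta_k(z^k)=\nabla f_k(z^k)-\sum_i\mu_in_i$. If $b_i\ge0$, then

$$0\le1-\frac{b_i}{r_i}=\frac{a_i^2+\epsilon_k^2}{r_i(r_i+b_i)}\le\frac{a_i^2+\epsilon_k^2}{r_i^2}.\tag{4.1}$$

Let $c^k$ be $c$ with $H$ replaced by $H_k$, and let $(\alpha^k,\beta^k)$ attain $\chi_k(z^k)$. Attach the multipliers $\alpha_i^k$ and $\beta_i^k$ to $-g_i$ and $-h_i$. Attach $\mu_i(1-a_i/r_i)$ and $\mu_i(1-b_i/r_i)$ to the functions giving $a_i$ and $b_i$. The multipliers of the functions indexed by $J$ form a vector $\lambda^k$.

**Lemma 4.1** *If $\chi_k(z^k)\to0$, then $z^*$ is weakly stationary and $\lambda^k\to\lambda^*$. Moreover, $\mu_i=O(1)$, $a_i=O(\tau_k)$, and*

$$\nabla f_k(z^k)=\nabla c^k(z^k)\lambda^k+O\big(\tau_k^2+\chi_k(z^k)\big).\tag{4.2}$$

*Proof* The two coefficients in $n_i$ lie in $[0,2]$, and their sum is at least $2-\sqrt2$. If $i$ does not give a pair, then $a_i\to0$ and $b_i$ has a positive limit, so the coefficients tend to $1$ and $0$. Hence $\mu_i=O(\|\lambda^k\|)$ for all $i$, and

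$$\nabla f_k(z^k)=\nabla c^k(z^k)\lambda^k+o(1+\|\lambda^k\|).$$

By the MPEC-LICQ, $\lambda^k$ converges and $z^*$ is weakly stationary. Thus $\mu_i=O(1)$, and

$$|\phi_0(a_i,b_i)|\le\tfrac12\tau_k|\mu_i|+\epsilon_k=O(\tau_k).$$

The inequality $|\phi_0(a,b)|\ge(2-\sqrt2)|\min\{a,b\}|$ (Tseng 1996) gives $a_i=O(\tau_k)$. By (4.1), the multipliers of the functions not indexed by $J$ are $O(\tau_k^2)$, which proves (4.2). □

**Definition 4.1** A face $T$ is *admissible* if $\lambda_j^*\ge0$ for all $j\in U(T)$ and $W$ is positive semidefinite on $V(T)$.

**Lemma 4.2** *Let each $z^k$ be second-order stationary. Then there is an admissible face $T$ such that, along a subsequence,*

$$c_j^k(z^k)=O(\sigma_k)\quad(j\in J\setminus T),\qquad c_j^k(z^k)>0\quad(j\in T),\tag{4.3}$$

$$\lambda_j^k=O(\sigma_k)\quad(j\in T),\qquad\lambda_j^k\ge-O(\sigma_k)\quad(j\in U(T)).\tag{4.4}$$

*Proof* Pass to a subsequence on which the active set of $g$ is constant and each $a_i$ is always given by the same function. We may also assume that each $i$ is of one of three types:

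- (I) $b_i/\sigma_k\to+\infty$;
- (II) $r_i=O(\sigma_k)$ and $\mu_i/\sigma_k\to-\infty$;
- (III) $r_i=O(\sigma_k)$ and $\mu_i\ge-O(\sigma_k)$.

Every $i$ that does not give a pair is of type I.

For a direction $d$, write $p_i:=\nabla a_i^\top d$ and $q_i:=\nabla b_i^\top d$. Direct differentiation shows that the left side of (3.3) equals

$$d^\top W_kd+\sum_{i=1}^m\big(2\rho_k(n_i^\top d)^2+Q_i(d)\big),\qquad Q_i(d):=\mu_i\frac{(b_ip_i-a_iq_i)^2+\epsilon_k^2(p_i^2+q_i^2)}{r_i^3}.\tag{4.5}$$

Here $W_k=\nabla^2f_k(z^k)-\sum_{j}\lambda_j^k\nabla^2c_j^k(z^k)+O(\tau_k^2)$, so $W_k\to W$.

(a) Let $i$ be of type I. By (4.1) and $\tau_k^2=\sigma_k^3$,

$$1-b_i/r_i=O(\tau_k^2/b_i^2)=o(\sigma_k),\qquad1-a_i/r_i\to1.$$

In particular, $n_i-\nabla a_i\to0$. If $d^k$ is bounded and $n_i^\top d^k=0$, then $p_i=O(\tau_k^2/b_i^2)$, and hence $b_ip_i-a_iq_i=O(\tau_k)$. Therefore

$$Q_i(d^k)=O(\tau_k^2/b_i^3)\to0.\tag{4.6}$$

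(b) Let $i$ be of type II. Since $\mu_i<0$ for large $k$, we have $a_i+b_i>r_i$, and so $0<a_i\le b_i$. Choose $d^k$ such that $(p_i,q_i)$ is the unit vector in the direction $(-(r_i-b_i),\,r_i-a_i)$. Require also that $d^k$ be orthogonal to

- the gradients at $z^k$ of $h$ and of the components of $g$ active at $z^*$;
- $n_l$ for all $l$ of type I;
- $\nabla a_l$ and $\nabla b_l$ for all other $l\ne i$.

The normals of all these linear conditions converge, up to sign, to the independent vectors $\nabla c_j(z^*)$, $j\in J$. Thus $d^k$ can be chosen bounded.

We have $n_l^\top d^k=0$ for every $l$. Consequently (3.3), (4.5) and (4.6) show that $Q_i(d^k)$ is bounded below. Since $p_i\le0$ and $q_i\ge1/\sqrt2$, we have $|b_ip_i-a_iq_i|\ge a_i/\sqrt2$. It follows that $|\mu_i|(a_i^2+\epsilon_k^2)=O(r_i^3)$. By (4.1),

$$|\mu_i|(1-b_i/r_i)=O(r_i)=O(\sigma_k).$$

As $|\mu_i|/\sigma_k\to\infty$, this gives $b_i/r_i\to1$ and then $a_i/r_i\to0$. So again $n_i-\nabla a_i\to0$.

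(c) Let $T$ consist of the indices in $J$ of those $-g_i$ with $g_i(z^k)<0$, together with the index of $b_i$ for each pair of type I or II. Relations (4.3) and (4.4) follow from (a), (b), Lemma 4.1 and the definition of type III. Letting $k\to\infty$ in (4.4) shows that $T\subseteq J_0$ and that $\lambda_j^*\ge0$ on $U(T)$.

Finally, let $v\in V(T)$. Project $v$ onto the orthogonal complement of the following vectors: the gradients of the constraints of $\mathcal X$ active at $z^k$, the $n_i$ of types I and II, and the $\nabla a_i,\nabla b_i$ of type III. Up to sign, they converge to the independent vectors $\nabla c_j(z^*)$, $j\in J\setminus T$. Hence the projections $d^k$ converge to $v$.

In (4.5), all $n_i^\top d^k$ vanish. The term $Q_i(d^k)$ tends to zero for type I, is nonpositive for type II, and vanishes for type III. Thus (3.3) gives $v^\top Wv\ge0$. □

### 4.2 An incompatible perturbation

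After a linear change of variables, we may suppose that $J\subseteq\{1,\ldots,n+m\}$ and $\nabla c_j(z^*)=e^j$. Let $J^c$ be the complement of $J$.

Suppose that $z^*$ is weakly stationary. For an admissible face $T$, let $\Xi(T)$ be the set of vectors $\nu-Wv$ with

$$v\in\mathcal C(T),\qquad\nu_j=0\quad(j\in J^c\cup T),\qquad\nu_j\ge0\quad(j\in U(T)\cap J_0).\tag{4.7}$$

This is a polyhedral cone, and hence is closed. Note that (4.7) implies $v^\top\nu=0$. The eigenvector in the next proof comes from the copositivity test of Kaplan (2000).

**Lemma 4.3** *If the SOSC fails at $z^*$, there is a vector $\xi$ that belongs to none of the cones $\Xi(T)$.*

*Proof* We first observe that

$$p\in\Xi(T),\quad p\ge0,\quad p_j=0\ (j\in J^c)\qquad\Longrightarrow\qquad p_j=0\ (j\in T).\tag{4.8}$$

Indeed, write $p=\nu-Wv$ as in (4.7). Then $0=v^\top\nu=v^\top p+v^\top Wv$, and both terms on the right are nonnegative. So $v^\top Wv=0$. Since $W$ is positive semidefinite on $V(T)$, it follows that $(Wv)_j=0$ for $j\in J^c\cup T$. This proves (4.8).

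(a) Suppose that $z^*$ is not B-stationary. Then some pair $\{j,j'\}$ has $\lambda^*_{j'}<0$. For every admissible $T$, the index $j'$ lies in neither $T$ nor $U(T)$, so $j\in T$. By (4.8), we may take $\xi=e^j$.

(b) Suppose that $z^*$ is B-stationary. Choose a face $S$, minimal under inclusion, such that $\mathcal C(S)$ contains a nonzero $w$ with $w^\top Ww\le0$. Let $w$ minimize $w^\top Ww$ over the unit vectors of $\mathcal C(S)$, with minimum $\kappa\le0$. By minimality of $S$, we have $w_j>0$ for all $j\in S$. The Lagrange multiplier rule gives

$$(Ww)_j=\kappa w_j\qquad(j\in J^c\cup S).\tag{4.9}$$

Put $p:=\sum_{j\in J_0\setminus S}e^j$. By (4.8), $p\notin\Xi(T)$ whenever $T\not\subseteq S$. These cones are closed and finite in number, so for small $t>0$ the vector $\xi:=p-tw$ lies in none of them.

Suppose now that $\xi=\nu-Wv$ as in (4.7), for an admissible $T\subseteq S$. Both $v$ and $w$ are supported in $J^c\cup S$, and hence are orthogonal to $p$. From $v^\top\nu=0$ we obtain $t\,w^\top v=v^\top Wv\ge0$. By (4.9),

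$$w^\top\nu=-t+\kappa\,w^\top v<0.$$

On the other hand, $S\setminus T\subseteq U(T)\cap J_0$, because $S$ is a face containing $T$. Therefore $w^\top\nu=\sum_{j\in S\setminus T}w_j\nu_j\ge0$, a contradiction. □

### 4.3 Limiting behavior of the whole sequence

We use the following part of the functional law of the iterated logarithm (Strassen 1964; for random vectors see Philipp 1979). Let $S_k$ be the partial sums of independent, identically distributed, centered vectors with finite covariance matrix $\Sigma$. With probability one, $S_k=O(k\eta_k)$ and

$$\liminf_{N\to\infty}\ \max_{k\le N}\Big\|\frac{S_k}{N\eta_N}-\frac kN\,\Sigma^{1/2}u\Big\|=0\qquad\text{for all }\|u\|\le1.\tag{4.10}$$

**Lemma 4.4** *Let the noise have full rank at $z^*$. With probability one, the values and the first and second derivatives of $f_k-\bar f$ and $H_k-H$ at $z^*$ are $O(\eta_k)$. Moreover, for every $\xi$ there are $t>0$ and a subsequence of $\mathcal K$ along which*

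$$\eta_k^{-1}\big(\nabla f_k-\nabla\bar f,\ H_k-H,\ \nabla H_k-\nabla H\big)(z^*)\to(t\xi,0,0).\tag{4.11}$$

*For a quadratic problem, one event of probability one serves for all such $z^*$.*

*Proof* The first assertion follows from $S_k=O(k\eta_k)$.

Take a sequence of $N$ realizing (4.10), and let $k$ be the largest element of $\mathcal K$ not exceeding $N$. Along a subsequence, $k/N\to s>0$, and then $S_k/(k\eta_k)\to\sqrt s\,\Sigma^{1/2}u$. Thus every vector in the range of $\Sigma$ has a positive multiple that is a limit of $S_k/(k\eta_k)$ along a subsequence of $\mathcal K$.

Apply this to the centered version of $(\nabla f,F,\nabla F)(z^*,\omega)$. By Definition 2.4, every vector in the kernel of its covariance matrix has first block zero. So $(\xi,0,0)$ is in the range.

For a quadratic problem, all the vectors involved are linear images of the single vector of coefficients of $f$ and $F$. The range of the covariance matrix of a linear image is the image of the range. It therefore suffices to apply the law once, to the coefficient vector. □

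**Theorem 4.1** *Let the MPEC-LICQ hold and the noise have full rank at $z^*\in\mathcal F$. Let the parameters satisfy (3.2) and*

$$\rho_k\,\eta_k^{3/2}\to\infty.\tag{4.12}$$

*Then the following statements hold with probability one.*

(i) *Suppose that second-order stationary points $z^k$ of (3.1), defined for all large $k\in\mathcal K$, converge to $z^*$. Then the SOSC holds at $z^*$ in each of these cases:*

- (A) *the problem is quadratic;*
- (B) *$F(\cdot,\omega)$, $g$ and $h$ are affine, and $\nabla^2\bar f(z^*)$ is positive definite;*
- (C) *$\|z^k-z^*\|=o(\sqrt{\eta_k})$, for instance $\|z^k-z^*\|=O(k^{-1/4})$.*

(ii) *Conversely, suppose that the SOSC holds at $z^*$. Then, for all large $k$, (3.1) has local minimizers that are second-order stationary and converge to $z^*$. Every sequence of second-order stationary points converging to $z^*$ satisfies $\|z^k-z^*\|=O(\eta_k)$.*

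*For a quadratic problem, the exceptional null set does not depend on $z^*$.*

*Proof* We work on the event of Lemma 4.4 and in the coordinates of Sect. 4.2. Condition (4.12) means that $\sigma_k=o(\eta_k)$.

(a) We first linearize the stationarity conditions. Let second-order stationary points $z^k$ converge to $z^*$. By Lemma 4.1, $z^*$ is weakly stationary. Put

$$u^k:=z^k-z^*,\qquad\xi^k:=\nabla f_k(z^*)-\nabla c^k(z^*)\lambda^*,$$

and let $\nu^k$ be $\lambda^k-\lambda^*$, extended by zero on $J^c$. By Lemma 4.4, $\xi^k$ and $c^k(z^*)$ are $O(\eta_k)$. Let $R_k:=0$ if the problem is quadratic, and $R_k:=\|u^k\|^2$ otherwise. Taylor's formula and Lemma 4.4 give

$$c_j^k(z^k)=c_j^k(z^*)+u_j^k+o(\eta_k)+O(R_k)\qquad(j\in J).\tag{4.13}$$

Subtracting $\nabla c^k(z^k)\lambda^*$ from both sides of (4.2), we likewise obtain

$$\xi^k+Wu^k=\nabla c^k(z^k)(\lambda^k-\lambda^*)+o(\eta_k)+O(R_k).$$

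Hence $\nu^k=O(\eta_k+\|u^k\|)$. Since $\nabla c^k(z^k)-\nabla c(z^*)=O(\eta_k+\sqrt{R_k})$, it follows that

$$\xi^k+Wu^k=\nu^k+o(\eta_k)+O(R_k).\tag{4.14}$$

(b) We claim that $u^k=O(\eta_k)$ if $v^\top Wv>0$ on $\mathcal C\setminus\{0\}$. Otherwise, pass to a subsequence on which $\eta_k=o(\|u^k\|)$, $u^k/\|u^k\|\to v$, and the conclusions of Lemma 4.2 hold. Divide (4.13) and (4.14) by $\|u^k\|$. By (4.3), $v\in\mathcal C(T)$. By (4.4), $(Wv)_j=0$ for $j\in J^c\cup T$. Thus $v^\top Wv=0$ with $\|v\|=1$, a contradiction.

(c) We prove (i). In all three cases $R_k=o(\eta_k)$. In case (B) this follows from (b), since $W=\nabla^2\bar f(z^*)$.

Suppose that the SOSC fails, and take $\xi$ from Lemma 4.3. Because the whole sequence converges, we may restrict it to the subsequence in (4.11). There, $\xi^k/\eta_k\to t\xi$ and $c^k(z^*)=o(\eta_k)$. Pass to a further subsequence with a face $T$ as in Lemma 4.2.

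By (4.3), (4.4) and (4.13), the vectors $u^k/\eta_k$ and $\nu^k/\eta_k$ satisfy each condition in (4.7) up to $o(1)$. Each of these conditions concerns a single coordinate, so the vectors can be changed by $o(1)$ to satisfy (4.7) exactly. By (4.14), the distance from $\xi^k/\eta_k$ to $\Xi(T)$ tends to zero. As $\Xi(T)$ is a closed cone, $\xi\in\Xi(T)$. This contradicts the choice of $\xi$.

(d) We prove (ii). The rate follows from (b), so it remains to construct the minimizers.

The maps $z\mapsto(c^k(z),(z-z^*)_{J^c})$ converge in $C^1$ near $z^*$ to a map that vanishes at $z^*$ and has derivative equal to the identity there. By the contraction principle, they have zeros $\bar z^k\to z^*$. For large $k$, these points lie in $\mathcal X$ and satisfy $0\le G(\bar z^k)\perp H_k(\bar z^k)\ge0$. Hence

$$\theta_k(\bar z^k)\le f_k(\bar z^k)+m\rho_k\epsilon_k^2\to\bar f(z^*).$$

Choose a closed ball $B$ around $z^*$ such that $z^*$ is the only minimizer of $\bar f$ on $\mathcal F\cap B$. Let $z^k$ minimize $\theta_k$ on $\mathcal X\cap B$. Every accumulation point of $\{z^k\}$ is feasible and has value at most $\bar f(z^*)$, so $z^k\to z^*$. For large $k$, the point $z^k$ is interior to $B$ and the active gradients of $\mathcal X$ are independent. It is then a local minimizer of (3.1) and is second-order stationary. □

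Combining the theorem with Remark 2.1, we obtain the following characterization.

**Corollary 4.1** *Let (1.1) be quadratic, let the MPEC-LICQ hold and the noise have full rank on $\mathcal F$, and assume (3.2) and (4.12). With probability one, the feasible limits of sequences of second-order stationary points of (3.1), defined for all large $k\in\mathcal K$, are exactly the strict local minimizers of (1.1).*

The next example shows that $o(\sqrt{\eta_k})$ cannot be replaced by $O(\sqrt{\eta_k})$ in case (C).

**Example 4.1** Consider the disjoint sectors $C_1:=\{x\ne0:x_1\le|x_2|\}$ and $C_2:=\{x\ne0:x_1\ge9|x_2|\}$ in $\Re^2$. Choose $\psi$, positively homogeneous of degree three and smooth away from the origin, such that

$$\psi(x)=\|x\|^3\ \text{ near }C_1,\qquad\psi(x)=(x_1^2+9x_2^2)^{3/2}\ \text{ near }C_2,\qquad\psi(2,1)<0.$$

The Hessian of $\psi$ is Lipschitz continuous, and is positive definite on $C_1\cup C_2$. The gradient maps $C_1\cup C_2$ onto $\Re^2\setminus\{0\}$. So for each $\xi\ne0$, the function $\psi(x)+\xi^\top x$ has a local minimizer of norm $O(\|\xi\|^{1/2})$.

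Let $m=1$, $F=1$ and $f=\psi(x)+\omega^\top z$, with $\omega$ standard normal in $\Re^3$. Subproblem (3.1) separates in $x$ and $y$. On $|y|\le\tau_k$ its $y$-derivative is $2\rho_ky+o(1)$, so the $y$-part has a local minimizer in that interval. Under (4.12), we thus almost surely obtain local minimizers $z^k=O(\sqrt{\eta_k})$. The origin satisfies the MPEC-LICQ and the full-rank condition, but it is not a local minimizer.

## 5 Choice of parameters

We now show that the threshold in (4.12) is sharp. Let $n=m=2$, $\mathcal X=\Re^4$ and $s\ge0$. Let $\omega$ be uniform on $[-\frac12,\frac12]^4$, and take

$$F=x,\qquad f=-y_1+28y_2+\tfrac12\|y\|^2+\tfrac32(x_1-x_2)^2+\tfrac12x_2^2+s\,\omega^\top z.\tag{5.1}$$

The problem is quadratic with a strongly convex objective. The MPEC-LICQ holds on $\mathcal F$, and the noise has full rank if $s>0$. The origin is feasible but not B-stationary, since increasing $y_1$ is a feasible first-order descent direction. Let $\bar\omega^k$ be the mean of the first $k$ sample points.

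**Lemma 5.1** *Assume (3.2). Suppose that, along a sequence of sample sizes, $\bar\omega^k\to0$ and $s\bar\omega^k_i\le\sigma_k/2$ for $i=1,2$. Then, for large $k$ in this sequence, the subproblems for (5.1) have local minimizers converging to the origin.*

*Proof* Define $t_k$ by $t_k^3=\frac12(\frac14\tau_k^2+\epsilon_k^2)$. Then $t_k\ge\sigma_k/2$ and $t_k\to0$. Let $z^k$ minimize the coercive function $\theta_k$ over

$$D_k:=\{z:x_1\ge t_k,\ x_2\ge2t_k,\ |y_1|\le20\tau_k,\ |y_2|\le20\tau_k\}.$$

The value of $\theta_k$ at $x=(t_k,2t_k)$, $y=0$ tends to zero. Since $y^k\to0$, $\bar\omega^k\to0$, and the quadratic form in $x$ is positive definite, we get $z^k\to0$. It remains to show that $z^k$ is interior to $D_k$ for large $k$.

Put $(\gamma_1,\gamma_2):=(-1,28)$. Uniformly on $D_k$,

$$\sqrt{x_i^2+y_i^2+\epsilon_k^2}=x_i+O(\tau_k^2/t_k)=x_i+o(\tau_k).$$

Consequently $\phi_{\epsilon_k}(y_i,x_i)=y_i+o(\tau_k)$ and

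$$\partial\theta_k/\partial y_i=\gamma_i+2\rho_ky_i+o(1).$$

This derivative is positive at $y_i=20\tau_k$ and negative at $y_i=-20\tau_k$. So the bounds on $y$ are inactive at $z^k$, and $2\rho_ky_i^k\to-\gamma_i$.

By (4.1), the derivative of the penalty term with respect to $x_i$ at $z^k$ is therefore

$$-(\gamma_i+o(1))\,\frac{\gamma_i^2\tau_k^2/4+\epsilon_k^2}{2(x_i^k)^2}.$$

For $i=1$ it equals $(1+o(1))t_k^3/(x_1^k)^2$. For $i=2$ it is at most $-(28+o(1))t_k^3/(x_2^k)^2$. Hence, for large $k$,

$$\begin{aligned}x_1^k=t_k&\ \Longrightarrow\ \partial\theta_k/\partial x_1\le(1-3+1+o(1))\,t_k<0,\\ x_2^k=2t_k&\ \Longrightarrow\ \partial\theta_k/\partial x_2\le(-7+3+2+1+o(1))\,t_k<0.\end{aligned}$$

Either case contradicts the minimality of $z^k$. □

**Theorem 5.1** *Assume (3.2), and let $\rho_k\eta_k^{3/2}$ be bounded. If $s>0$ is sufficiently small, then with probability one the subproblems for (5.1) have local minimizers, for all large $k$, that converge to a feasible point that is not B-stationary.*

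*Proof* We have $\eta_k\le C\sigma_k$ for some $C>0$. Let $s\le1/C$. By the law of the iterated logarithm, $\limsup_k\bar\omega_i^k/\eta_k\le1/\sqrt{12}<1/2$ almost surely. Lemma 5.1 applies to all large $k$. □

In particular, for $\rho_k=k^r$ with $r>0$, the conclusion of Corollary 4.1 holds for all the problems considered there if and only if $r\ge3/4$.

**Remark 5.1** Lemma 5.1 with $s=0$ shows that some assumption on the noise is needed. Now let $s>0$ and assume (4.12). By Lemma 4.4, $\bar\omega_1^k$ and $\bar\omega_2^k$ are almost surely both negative infinitely often. So the origin is still an accumulation point of local minimizers, and Theorem 4.1(i) does not extend to accumulation points.

## 6 The quasi-Monte Carlo approach

Lin et al. (2008) noted that their convergence results carry over to low discrepancy sequences. Theorem 4.1 does not.

For an integer $\ell=\sum_{j\ge0}\ell_jb^j$ written in base $b$, let $\varphi_b(\ell):=\sum_{j\ge0}\ell_jb^{-j-1}$. The Halton points, translated to $[-\frac12,\frac12]^4$, are

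$$\omega_{\ell+1}:=\big(\varphi_b(\ell)-\tfrac12\big)_{b=2,3,5,7},\qquad\ell=0,1,\ldots.\tag{6.1}$$

**Theorem 6.1** *Use the points (6.1) in problem (5.1). For every $s>0$ and all parameters satisfying (3.2), the subproblems have local minimizers, for all large $k$, that converge to a feasible point that is not B-stationary.*

*Proof* The Halton sequence is uniformly distributed (Niederreiter 1992), so $\bar\omega^k\to0$. As a function of $\ell$, the digit $\ell_j$ has period $b^{j+1}$, is nondecreasing on $\{0,\ldots,b^{j+1}-1\}$, and has mean $(b-1)/2$. Its average over $0\le\ell<k$ is therefore at most $(b-1)/2$. Summing over $j$ gives $\bar\omega^k\le0$ for every $k$, and Lemma 5.1 applies. □

By Lemma 5.1, the same conclusion holds for any sequence with $\bar\omega^k=O((\log k)^4/k)$, provided that $\rho_k=O(k^r)$ for some $r<3/2$. In that range the integration error is simply too small to remove the spurious minimizers.

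## 7 Application to warm starts

In their experiments, Lin et al. (2008) started each subproblem from the preceding solution. We show that, with a suitable descent solver, this yields the convergence assumed in Theorem 4.1(i).

Let $k^-$ be the predecessor of $k$ in $\mathcal K$. Fix $\gamma>0$ and positive numbers $\Delta_k\to0$. We call $\{z^k\}$ *warm-started* if, for each $k$, there is a chain $z^{k^-}=p^0,p^1,\ldots,p^L=z^k$ in $\mathcal X$ such that

$$\|p^{l+1}-p^l\|\le\Delta_k,\qquad\theta_k(p^l)-\theta_k(p^{l+1})\ge\gamma\min\{\chi_k(p^l),\chi_k(p^{l+1})\}\,\|p^{l+1}-p^l\|.\tag{7.1}$$

The second inequality is a variant of the strong descent condition of Absil et al. (2005). For polyhedral $\mathcal X$, it holds with $\gamma=1/4$ for projected gradient steps whose step size is at most the reciprocal of a local Lipschitz constant of $\nabla\theta_k$. It also holds for every descent step that starts or ends at a stationary point, such as a negative curvature step.

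**Theorem 7.1** *Let $F(\cdot,\omega)$, $g$ and $h$ be affine, and let the MPEC-LICQ hold and the noise have full rank on $\mathcal F$. Suppose either that $\nabla^2\bar f$ is everywhere positive definite, or that the problem is quadratic and has finitely many weakly stationary points. Assume (3.2), (4.12) and $\rho_k\eta_k^2\to0$; for example, $\rho_k=1/\epsilon_k=k^r$ with $3/4\le r<1$.*

*Then, with probability one, every bounded warm-started sequence of second-order stationary points with $\sup_k\theta_k(z^k)<\infty$ converges to a strict local minimizer of (1.1), with error $O(\eta_k)$.*

*Proof* The set $Z$ of weakly stationary points is finite in both cases. Indeed, when $\bar f$ is strictly convex, each such point is the unique minimizer of $\bar f$ on the affine space defined by its active constraints. We work on the event where Lemma 4.4 and Theorem 4.1 hold at all points of $Z$.

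By Lemma 4.1, all accumulation points of $\{z^k\}$ lie in $Z$, so $z^k-\hat z^k\to0$ for some $\hat z^k\in Z$. The same lemma, applied to convergent subsequences, shows that the residuals $\phi_{\epsilon_k}(G_i,H_{k,i})$ at $z^k$ are $O(\tau_k)$.

Since $F$ is affine, $H_k-H=O(\eta_k)$ uniformly on bounded sets. Also $\eta_{k^-}=O(\eta_k)$ and $\tau_k+\epsilon_k=o(\eta_k)$. As $\phi_\epsilon(a,b)$ is Lipschitz in $(a,b,\epsilon)$, the residuals of the $k$th subproblem at $z^{k^-}$ are $O(\eta_k)$. Therefore

$$\theta_k(z^k)=\bar f(\hat z^k)+o(1),\qquad\theta_k(z^{k^-})=\bar f(\hat z^{k^-})+o(1).\tag{7.2}$$

Choose $\delta>0$ such that distinct points of $Z$ are more than $4\delta$ apart. There is $c_0>0$ such that, for large $k$, we have $\chi_k\ge c_0$ on

$$A_k:=\big\{z\in\mathcal X:\delta\le\operatorname{dist}(z,Z)\le2\delta,\ \theta_k(z)\le\max\nolimits_Z\bar f+1\big\}.$$

Otherwise, compactness and Lemma 4.1 would give a weakly stationary point outside $Z$.

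Suppose that $\hat z^k\ne\hat z^{k^-}$ for a large $k$. The chain then crosses the shell $\delta\le\|z-\hat z^{k^-}\|\le2\delta$. By (7.1) and (7.2), its steps with both ends in $A_k$ have total length at least $\delta-2\Delta_k$. Hence

$$\bar f(\hat z^k)\le\bar f(\hat z^{k^-})-\tfrac12\gamma c_0\delta.$$

This can happen only finitely often. So $\hat z^k$ is eventually constant and $\{z^k\}$ converges. Theorem 4.1(i), in case (A) or (B), gives the SOSC at the limit, and Theorem 4.1(ii) gives the rate. □

## 8 Conclusion

For quadratic problems with the MPEC-LICQ and full-rank noise, we have identified the feasible limits of second-order stationary points of the sampling and penalty method. They are the strict local minimizers, provided that the sampling fluctuation $\eta_k$ dominates the error $\rho_k^{-2/3}$ caused by smoothing and penalization. The examples show that this comparison is sharp, that general smooth problems need an additional hypothesis, and that Halton sampling loses the property.

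The results are asymptotic and do not bound the time spent near a spurious point. This is consistent with the NP-hardness of testing local optimality in quadratic programming (Murty and Kabadi 1987).
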